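# Shadowing the autoregression bootstrap: unsmoothed residuals without contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The autoregression bootstrap runs a fitted nonlinear autoregression on residuals resampled from $T$ observations. Without smoothing its innovations are discrete, and the usual proofs then need a contracting model. We show that contraction can be dispensed with. Let the true innovations have all moments and a density of bounded variation, and let the fit be smooth, accurate at a polynomial rate and of moderate complexity. Then, over any polynomial horizon, the unsmoothed bootstrap path can be coupled within $T^{-1+\delta}$ at every time with an autoregression whose innovation density is close to the true one in $L^1$. The order of the model is arbitrary, no stability is assumed, and the exponent $-1$ is optimal.

For smooth first-order models that satisfy a drift condition and are fitted by tapered kernel smoothers, we deduce three results. The bootstrap mixes geometrically at this resolution, up to a polynomially small error. It is consistent for kernel smoothers. It is second-order correct for studentized means of bounded smooth functions.

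## 1 Introduction

Resampling from a fitted model is a standard tool of nonlinear time series analysis. We consider the model

$$X_t=m(\mathbf X_{t-1})+\sigma(\mathbf X_{t-1})\,\varepsilon_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}),\tag{1.1}$$

with unknown functions $m$ and $\sigma>0$ and i.i.d. innovations of unknown density $f$. The *autoregression bootstrap* replaces $m,\sigma$ by estimates and draws the innovations from the residuals.

Franke, Kreiss and Mammen (1997), FKM below, proved its consistency for kernel smoothers when $p=1$. They smooth the residuals with a very slowly vanishing bandwidth. They also assume the contraction condition

$$L_m+L_\sigma E|\varepsilon_1|<1,\tag{1.2}$$

where $L_m,L_\sigma$ are Lipschitz constants. Their simulations use raw residuals, a case which they point out is outside their theory. Two of their three simulated models also violate (1.2).

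The two restrictions reflect one difficulty. A chain with discrete innovations need not be strongly mixing (Andrews, 1984), and there have been two ways around this.

* One smooths, so that Harris theory applies. Franke, Kreiss, Mammen and Neumann (2002) obtained absolute regularity in this way. Wu and Politis (2023) and Politis and Wu (2023) add Gaussian noise for their proofs and use raw residuals in practice.
* One uses a weaker notion of dependence and verifies it by linearity or contraction. See Bickel and Bühlmann (1999) and Doukhan and Neumann (2008). For function-valued series compare Krebs and Franke (2018).

In regression, Neumeyer and Van Keilegom (2019) showed that smoothing is unnecessary for the residual empirical process. There, however, resampled errors are not fed back into the model. In a chaotic autoregression an arbitrarily small change of one innovation is amplified exponentially. It is therefore not clear that a discrete and a smoothed bootstrap have comparable paths at all.

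Our main result is that they do. Under conditions on the innovations and the fit, but none on stability, we construct an autoregression $Y$ with absolutely continuous innovations and a coupling with the unsmoothed bootstrap $X^*$ such that

$$P^*\Big(\max_{t\le T^A}|X_t^*-Y_t|>T^{-1+\delta}\Big)\le T^{-A}.$$

Here $A$ is arbitrarily large and $\delta>0$ is arbitrarily small. We call $Y$ the *shadow*, borrowing a term from numerical dynamics (Hammel, Yorke and Grebogi, 1987). For a contracting fit such a coupling is elementary, because one can use nearly equal innovations in both recursions. Without contraction that construction breaks down.

When the true chain satisfies the usual drift and positivity conditions, Harris theory applies to the shadow. For smooth first-order models whose innovations have all moments, this settles the unsmoothed case of FKM and removes (1.2). The approximation is also fine enough for second-order theory. Such theory exists for linear autoregressions (Bose, 1988), block resampling (Götze and Künsch, 1996), smoothed transition densities (Horowitz, 2003) and deterministic systems (Fernando and Zou, 2021). We know of none for the unsmoothed nonparametric autoregression bootstrap.

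The proof combines two classical devices. One is Lindeberg's replacement method with matched moments; for related uses of high-order smoothing see Bally, Caramellino and Poly (2020). The other is a derivative inequality of Doeblin–Fortet type, as in Keller and Liverani (1999). The observation that joins them is the following. A step of the shadow erases the roughness of a test function except for a polynomially small fraction, and this outweighs the expansion caused by the dynamics.

Section 2 describes the procedure and Section 3 states the results. Section 4 contains examples. Section 5 gives auxiliary results on kernel smoothers and residuals, and the theorems are proved in Section 6.

## 2 How to Bootstrap without Smoothing

We observe $\mathbf X_0,X_1,\dots,X_T$ from (1.1), with $\mathbf X_0$ independent of the innovations. An event holds *with high probability* (w.h.p.) if its probability is $1-O(T^{-D})$ for every $D$. We write $\xi\prec a_T$ if, for each $\eta>0$, $|\xi|\le T^\eta a_T$ w.h.p. The symbols $P^*,E^*$ refer to conditioning on the data, and $c,C$ are positive constants.

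### 2.1 The unsmoothed bootstrap

Let $\tilde m,\tilde\sigma$ be estimates and let $D_T\subset\mathbb R^p$ be a deterministic set. Put $\mathcal I=\{t\le T:\mathbf X_{t-1}\in D_T\}$ and

$$\hat\varepsilon_t=\{X_t-\tilde m(\mathbf X_{t-1})\}/\tilde\sigma(\mathbf X_{t-1}),\qquad t\in\mathcal I .$$

Standardize these residuals to empirical mean 0 and variance 1. Call the results $\tilde\varepsilon_t$ and their empirical law $\hat F$. With $\varepsilon_t^*$ i.i.d. from $\hat F$, the bootstrap process is

$$X_t^*=\tilde m(\mathbf X^*_{t-1})+\tilde\sigma(\mathbf X^*_{t-1})\,\varepsilon_t^*.\tag{2.1}$$

### 2.2 The kernel fit

For $p=1$, a kernel $K$ and a bandwidth $g$, put

$$\hat\pi_i(x)=\frac1{Tg}\sum_{t=1}^TK\Big(\frac{x-X_{t-1}}g\Big)X_t^i,\qquad \hat m_g=\frac{\hat\pi_1}{\hat\pi_0},\qquad \hat\sigma_g^2=\frac{\hat\pi_2}{\hat\pi_0}-\hat m_g^2 .$$

Let $D_T=[-\gamma_T,\gamma_T]$. Let $\chi:\mathbb R\to[0,1]$ equal 1 on $D_T$ and vanish for $|x|\ge\gamma_T+1$, with each derivative bounded uniformly in $T$. The *kernel fit* is

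$$\tilde m=\chi\hat m_g,\qquad \tilde\sigma=\chi\hat\sigma_g+1-\chi .$$

With this fit we start (2.1) from $X^*_{-T}=0$, unless another start is specified.

### 2.3 The shadow

Fix an integer $J\ge1$ and divide the line into cells $(jb,(j+1)b]$. For a finite signed measure $\mu$, let $\Pi\mu$ be the function which, on each cell, is the polynomial of degree $<J$ having the same moments of order $<J$ as $\mu$ has there.

Define a probability law $G_0$ cell by cell. If $\Pi\hat F\ge0$ throughout a cell, $G_0$ has density $\Pi\hat F$ on it. On the other cells $G_0=\hat F$. Let $f^\sharp$ be the density of $G_0$ convolved with the uniform law on $[-b^J,b^J]$.

The shadow $Y$ obeys (2.1) with i.i.d. innovations of density $f^\sharp$. It serves only for the analysis and is never computed.

## 3 Bootstrap Works without Smoothing

We begin with general order $p$ and a general fit. For some $c>0$ and $0\le\nu<1$, assume the following.

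**(A1)** $E\varepsilon_1=0$, $E\varepsilon_1^2=1$, all moments of $\varepsilon_1$ are finite, and $f$ has bounded variation.

**(B1)** $\sup\tilde\sigma\prec1$ and $\sup1/\tilde\sigma\prec1$. For each multi-index $\alpha\ne0$, $\sup(|\partial^\alpha\tilde m|+|\partial^\alpha\tilde\sigma|)\prec T^{\nu(|\alpha|-1)}$.

**(B2)** W.h.p., $|\mathcal I|\ge T/2$ and $\sup_{D_T}(|\tilde m-m|+|\tilde\sigma-\sigma|)/\sigma\le T^{-c}$.

**(B3)** There is a deterministic set $\mathcal N_T$ of pairs of measurable functions, with $\log|\mathcal N_T|\le T^{1-c}$, such that w.h.p. some $(m^\circ,\sigma^\circ)\in\mathcal N_T$ satisfies $\sup_{D_T}(|\tilde m-m^\circ|+|\tilde\sigma-\sigma^\circ|)/\sigma\le T^{-2}$.

Throughout, $N,N_1,N_2,\dots$ are standard normal variables, independent of each other and of everything else.

**Theorem 1:** *Assume (A1) and (B1)–(B3). Let $0<\delta<1$, $A\ge1$ and $r=T^{-1+\delta}$. Then $J$, $b$ and $c'>0$ can be chosen so that w.h.p.*

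$$\|f^\sharp-f\|_1\le T^{-c'},$$

*and the following hold, given the data, for every common starting vector of $X^*$ and $Y$ and every $n\le T^A$.*

*(i) The laws of $(X_t^*+rN_t)_{t\le n}$ and $(Y_t+rN_t)_{t\le n}$ are at total variation distance at most $T^{-A}$.*

*(ii) There is a coupling with $P^*(\max_{t\le n}|X_t^*-Y_t|>r)\le T^{-A}$.*

The noise in (i) is added to the finished path. It does not enter the recursion.

**Remark.** The distance $r$ cannot be $o(1/T)$ for any shadow whose innovation density tends to $f$ in $L^1$. Indeed, $X_1^*$ takes at most $T$ values. So for any coupling from a start $x$,

$$P^*(|X_1^*-Y_1|\le r)\le\|f^\sharp-f\|_1+2Tr\|f\|_\infty/\tilde\sigma(x).$$

This tends to zero if $\tilde\sigma(x)$ stays away from zero.

We now take $p=1$ and the kernel fit.

**(C1)** $m,\sigma$ are twice continuously differentiable with bounded first derivatives, $\inf\sigma>0$, and

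$$\limsup_{|x|\to\infty}E|m(x)+\sigma(x)\varepsilon_1|/|x|<1 .$$

**(C2)** $f$ is positive and twice continuously differentiable, with $f'$ and $f''$ bounded. The observed chain is stationary. We write $\pi$ for its marginal law and for the density of that law.

**(C3)** $K$ is a symmetric $C^\infty$ probability density supported in $[-1,1]$, and $g=T^{-\nu}$ with $0<\nu<1/5$. Further, $\gamma_T\to\infty$, $\gamma_T\le\log T$ and $\inf_{|x|\le\gamma_T+1}\pi(x)\ge T^{-o(1)}$.

The last requirement holds whenever $\gamma_T$ grows slowly enough. The Lipschitz constants of $m$ and $\sigma$ are unrestricted. Put $\ell=\lceil(\log T)^2\rceil$.

**Theorem 2:** *Assume (A1) and (C1)–(C3). Then the kernel fit satisfies (B1)–(B3). With $r,A$ as in Theorem 1, there are constants $C$ and $\rho<1$ and a sequence $d_T\to0$ such that w.h.p. the following hold.*

*(i) The shadow has a unique stationary law $\pi^\sharp$. It satisfies $d_{TV}(\pi^\sharp,\pi)\le d_T$ and $d_{TV}(\mathcal L(Y_k\mid Y_0=x),\pi^\sharp)\le C\rho^k(1+|x|)$.*

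*(ii) For every value of $X_0^*$ and every $k\ge\ell$, the law of $X_k^*+rN$ is within total variation distance $2T^{-A}$ of $\pi^\sharp*\mathcal N(0,r^2)$.*

*(iii) If $n+T\le T^A$, the coefficients of absolute regularity of $(X_t^*+rN_t)_{1\le t\le n}$ satisfy $\beta(k)\le C\rho^k+3T^{-A}$.*

Next, let $\hat m_h^*,\hat\sigma_h^{*2}$ be the kernel smoothers with bandwidth $h$ computed from $X_0^*,\dots,X_T^*$. Write $d_K$ for the Kolmogorov distance and $\mathcal L^*$ for the law given the data.

**Theorem 3:** *Assume (A1) and (C1)–(C3). Let $h\ge T^{-1/2}$ and $Th^5\to B^2$ with $0\le B<\infty$. Then for every $x$, in probability,*

$$d_K\Big(\mathcal L^*\big(\sqrt{Th}\{\hat m_h^*(x)-\tilde m(x)\}\big),\ \mathcal L\big(\sqrt{Th}\{\hat m_h(x)-m(x)\}\big)\Big)\to0,$$

$$d_K\Big(\mathcal L^*\big(\sqrt{Th}\{\hat\sigma_h^{*2}(x)-\tilde\sigma^2(x)\}\big),\ \mathcal L\big(\sqrt{Th}\{\hat\sigma^2_h(x)-\sigma^2(x)\}\big)\Big)\to0 .$$

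Finally, let $\psi$ be bounded and nonconstant, with two bounded continuous derivatives. Put $\psi_t=\psi(X_t)$ and $\bar\psi=T^{-1}\sum_{t=1}^T\psi_t$, and define

$$\hat\omega^2=\sum_{|j|\le\ell}\frac1T\sum_{t=|j|+1}^T(\psi_t-\bar\psi)(\psi_{t-|j|}-\bar\psi),\qquad R=\frac{\sqrt T(\bar\psi-E\bar\psi)}{\hat\omega}.$$

Set $R=0$ if $\hat\omega^2\le0$. Define $R^*$ in the same way from $X^*$, with centring $E^*\bar\psi^*$.

**Theorem 4:** *Assume (A1) and (C1)–(C3), and let $\psi$ be as above. There is a sequence $d_T\to0$ such that w.h.p.*

$$d_K(\mathcal L^*(R^*),\mathcal L(R))\le d_TT^{-1/2}.$$

*If $0<\alpha<1$ and $q^*$ is the $(1-\alpha)$-quantile of $\mathcal L^*(R^*)$, then $P(R\le q^*)=1-\alpha+o(T^{-1/2})$.*

**Remark.** Theorem 2 is a statement at resolution $r$. We do not claim that the discrete chain is mixing in the exact sense. Theorem 3 drops the smoothing and the contraction of FKM, but it does not contain their theorem. We require all moments rather than six, a $C^\infty$ kernel and a slower $\gamma_T$. We also taper the fit, rescale the residuals and use a burn-in.

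## 4 Examples

FKM simulate three models with standard normal innovations:

$$X_t=4\sin X_{t-1}+\varepsilon_t,\qquad X_t=\sqrt{1+0.8X_{t-1}^2}\;\varepsilon_t,$$

$$X_t=0.9X_{t-1}+\sqrt{0.5+0.25X_{t-1}^2}\;\varepsilon_t .$$

The upper limit in (C1) is $0$, about $0.71$ and about $0.91$, respectively. In each case the stationary density is at least $c\,e^{-Cx^2}$, so any $\gamma_T\to\infty$ of order $o(\sqrt{\log T})$ is admissible. Theorems 1–4 therefore cover all three models, whereas (1.2) holds only for the second.

The first model is chaotic. Reduced modulo the period of $|\cos|$, a normal law with variance 1 has density at most $1+2\sum_{k\ge1}e^{-2k^2}<1.3$ times the uniform density. The average of $\log|\cos|$ over a period is $-\log2$. Hence the Lyapunov exponent satisfies

$$E\log|4\cos X_t|\ge(2-1.3)\log2>0 .$$

## 5 Auxiliary Results: Kernel Smoothers and Residuals

We use the martingale inequalities of Azuma, Freedman (1975) and Burkholder (Hall and Heyde, 1980, Theorem 2.11), and two further results. Put $V(x)=1+|x|$, and let $\|\cdot\|_V$ be the operator norm for functions normed by $\sup|u|/V$.

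**(H)** (Hairer and Mattingly, 2011.) Suppose a kernel $Q$ satisfies $QV\le\rho_0V+C_0$ with $\rho_0<1$, and has a transition density bounded below on compact subsets of $\mathbb R^2$. Then it has a unique invariant law $\pi_Q$, and $\|Q^k-\pi_Q\|_V\le C\rho^k$ with $\rho<1$. The constants depend only on the stated bounds.

**(Y)** (Yokoyama, 1980.) For a stationary, centred, geometrically strongly mixing sequence bounded by 1, $E|\sum_{t\le n}\xi_t|^q\le C_qn^{q/2}$ for $q\ge2$. The constant depends only on $q$ and the mixing bound.

Under (C1) and (C2), the transition density

$$q(y\mid x)=\sigma(x)^{-1}f\big((y-m(x))/\sigma(x)\big)$$

and its first two $y$-derivatives are bounded. Thus (H) applies to the true kernel $P$. The density $\pi(y)=\int q(y\mid x)\pi(dx)$ is positive and has two bounded continuous derivatives. Put $m_0=1$, $m_1=m$ and $m_2=m^2+\sigma^2$.

**Lemma 5.1:** *Assume (A1) and (C1)–(C3). Then (B1)–(B3) hold, with $\log|\mathcal N_T|\le T^{1/5}$, and*

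$$\sup_{|x|\le\gamma_T+1}(|\hat m_g-m|+|\hat\sigma_g-\sigma|)\prec g .$$

*For $i=1,2$ and $j\le2$, $(\hat\pi_i/\hat\pi_0)^{(j)}\to m_i^{(j)}$ uniformly on compact sets, in probability.*

**Proof:** Fix $j\ge0$, $i\le2$ and $|x|\le\gamma_T+1$. Let $\xi_t=K^{(j)}((x-X_{t-1})/g)X_t^i$, and let $\mathcal F_t$ be the past at time $t$. For $q\ge1$,

$$E(|\xi_t|^q\mid\mathcal F_{t-2})\le C_q\,g(\log T)^{2q}.$$

The variables $\xi_t-E(\xi_t\mid\mathcal F_{t-2})$ are martingale differences along even $t$ and along odd $t$. Apply Burkholder's inequality to them, and apply (Y) to the conditional means. This gives

$$\Big\|\sum_t(\xi_t-E\xi_t)\Big\|_q\le C_q\sqrt{Tg}\,(\log T)^2 .$$

Use Markov's inequality on a grid of mesh $T^{-2}$, and the Lipschitz property of $K^{(j)}$ between grid points. With $K_g=g^{-1}K(\cdot/g)$ we get

$$\sup_{|x|\le\gamma_T+1}\big|\hat\pi_i^{(j)}-(K_g*(\pi m_i))^{(j)}\big|\prec g^{-j}(Tg)^{-1/2}.\tag{5.1}$$

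Since $\nu<1/5$, the right side tends to zero polynomially for $j\le2$. This proves the last assertion.

On the range considered, $|(\pi m_i)'|\le C(\log T)^2$. So (5.1) also gives $|\hat\pi_i-\pi m_i|\prec g$, and $|\hat\pi_i^{(j)}|\prec g^{1-j}$ for $j\ge1$. By (C3), $1/\hat\pi_0\prec1$. The stated error bound follows, and the chain rule gives (B1). By (Y), $|\mathcal I|\ge T/2$ w.h.p., so (B2) holds.

For (B3), choose $\eta>0$ with $\nu+\eta<1/5$, and cut $D_T$ into intervals of length $gT^{-\eta}$. By (B1), Taylor polynomials of a sufficiently large fixed degree approximate $\tilde m$ and $\tilde\sigma$ within $T^{-3}$ on each interval. Rounding their coefficients gives a set with $\log|\mathcal N_T|\le CT^{\nu+\eta}(\log T)^2$. ∎

The residuals depend on the fit. The next lemma replaces them by one of a limited number of adapted sequences. We may assume $c\le1/4$ in (B2) and (B3).

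**Lemma 5.2:** *Assume (A1), (B2) and (B3). There is a deterministic family $\mathcal E$ of pairs of functions $(\mu,s)$ with*

$$\log|\mathcal E|\le\log|\mathcal N_T|+C\log T,\qquad \sup_{D_T}(|\mu|+|s-1|)\le T^{-c/2},$$

*such that w.h.p. one of the sequences $e_t=\mu(\mathbf X_{t-1})+s(\mathbf X_{t-1})\varepsilon_t$ satisfies*

$$\max_{t\in\mathcal I}|e_t-\tilde\varepsilon_t|\le T^{-3/2}.$$

*For each pair and $t\in\mathcal I$, the conditional density $f_t$ of $e_t$ given the past satisfies $\|f_t-f\|_1\le CT^{-c/4}$. Moreover $\max|\tilde\varepsilon_t|\prec1$, and the moments of $\hat F$ converge in probability to those of $f$.*

**Proof:** We have $\max|\varepsilon_t|\prec1$. Burkholder's inequality gives $\sum_{t\in\mathcal I}(\varepsilon_t^j-E\varepsilon_1^j)\prec\sqrt T$. By (B2), $\hat\varepsilon_t=\varepsilon_t+O(T^{-c}(1+|\varepsilon_t|))$. So the empirical mean and standard deviation of the $\hat\varepsilon_t$ are $O(T^{-c})$ and $1+O(T^{-c})$ w.h.p. The last sentence of the lemma follows.

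In the definition of $\tilde\varepsilon_t$, replace the fit by $(m^\circ,\sigma^\circ)$, and round this mean and standard deviation to multiples of $T^{-2}$. The result has the form $e_t$ and differs from $\tilde\varepsilon_t$ by $O(T^{-2}(1+|\varepsilon_t|))$. Let $\mathcal E$ consist of those resulting pairs that satisfy the stated supremum bound.

Finally, put $d=|\mu|+|s-1|$. On $|z|\le d^{-1/2}$ the map $z\mapsto(z-\mu)/s$ moves points by $O(d^{1/2})$. Bounded variation of $f$ on this set, and Chebyshev's inequality outside it, give $\|f_t-f\|_1\le Cd^{1/2}$. ∎

**Lemma 5.3:** *Assume (A1), (B2) and (B3). Fix $J$ and $0<\delta<1$, and let $b=T^{-1+\delta/2}$. Then $\|f^\sharp-f\|_1\le T^{-c'}$ w.h.p. for some $c'>0$, and the support of $f^\sharp$ has radius $\prec1$. For $0<r\le1$ and $w\in C^J$,*

$$\Big|\int w\,d\hat F-\int wf^\sharp\Big|\le3(b/r)^J\max_{j\le J}r^j\|w^{(j)}\|_\infty .\tag{5.2}$$

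**Proof:** On each cell, $\hat F-G_0$ annihilates polynomials of degree $<J$. So $|\int w\,d(\hat F-G_0)|\le2b^J\|w^{(J)}\|_\infty$. The final convolution adds at most $b^J\|w'\|_\infty$. This proves (5.2). The claim on the support follows from Lemma 5.2.

Let $F_e$ be the empirical law of $(e_t)_{t\in\mathcal I}$. Consider any deterministic family of at most $\exp(CT^{1-\delta/4})$ functions $w$ bounded by 1. Azuma's inequality, a union bound and Lemma 5.2 show that w.h.p.

$$\Big|\int w\,dF_e-\int wf\Big|\le T^{-c_1}\tag{5.3}$$

for some $c_1>0$, simultaneously over this family and over $\mathcal E$. We apply this twice.

First, let $L=T^{\delta/4}$. The piecewise polynomials of degree $<J$ on the cells meeting $[-L,L]$ form a space of dimension $O(T^{1-\delta/4})$. Take a $1/2$-net of its unit ball in the supremum norm as the family in (5.3). The operator $\Pi$ has a symmetric kernel and is bounded on $L^\infty$, uniformly in $b$. By duality, the $L^1$ norm of $\Pi(F_e-f)$ on these cells is at most $CT^{-c_1}$. W.h.p. no $e_t$ lies outside them, so the other cells contribute $O(L^{-2})$.

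Second, let $w$ be the indicator of the $T^{-3/2}$-neighbourhood of the cell boundaries. Bounded variation gives $\int wf\le CT^{-3/2}/b\le CT^{-1/2}$. Hence only a fraction $O(T^{-c_1}+T^{-1/2})$ of the points change cell when $e_t$ is replaced by $\tilde\varepsilon_t$. Moving a unit mass by $T^{-3/2}$ within a cell changes its image under $\Pi$ by $O(T^{-3/2}/b)$ in $L^1$.

Let $\bar f$ be the cellwise average of $f$. Then $\|f-\bar f\|_1\le Cb$ and $\Pi\bar f=\bar f$. Combining these bounds gives $\|\Pi\hat F-\bar f\|_1\le T^{-c_2}$ w.h.p., for some $c_2>0$.

It remains to treat a cell $I$ on which $\Pi\hat F$ takes a negative value. There $\bar f\le\sup_I|\Pi\hat F-\bar f|$. Equivalence of norms on polynomials gives

$$\int_If+\hat F(I)\le C\int_I|\Pi\hat F-\bar f| .$$

Summing over such cells shows that $G_0$ is within $C(T^{-c_2}+b)$ of $f$ in total variation. The final convolution costs $O(b^J)$. ∎

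**Lemma 5.4:** *Under the assumptions of Theorem 3, let $k$ be Lipschitz and supported in $[-1,1]$. Define $\tilde q$ as $q$, with $\tilde m,\tilde\sigma$ in place of $m,\sigma$. For some $c>0$, w.h.p. and uniformly in $v\in\mathbb R$,*

$$\int k\Big(\frac{\tilde m(v)+\tilde\sigma(v)e-x}h\Big)\hat F(de)=h\,\tilde q(x\mid v)\int k+h^2\,\partial_x\tilde q(x\mid v)\int uk(u)\,du+\text{rem},$$

*where $|\text{rem}|\le C\{T^{-c}(h|\int k|+h^2)+\sqrt h\,T^{-2/5}\}$.*

**Proof:** Consider $w(e)=k((a+se-x)/h)$ with $|a|\le C\log T$ and $c\le s\le C\log T$. W.h.p. these ranges contain all values of $\tilde m$ and $\tilde\sigma$. Replacing $\hat F$ by $F_e$ changes $\int w\,d\hat F$ by $O(T^{-1}\log T)$.

The martingale $\sum_{t\in\mathcal I}\{w(e_t)-\int wf_t\}$ has bounded increments and predictable variance at most $CTh$. Apply Freedman's inequality with a union bound over $\mathcal E$ and over a grid of mesh $T^{-3}$ for $(a,s)$. Since $\log|\mathcal E|\le2T^{1/5}$, the martingale is $O(\sqrt h\,T^{3/5})$ w.h.p., uniformly in all these parameters.

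On the support of $w$ we have $|e|\le C\log T$. There (C2) gives $|f_t-f|+|f_t'-f'|\le T^{-c}$. Hence $|\int w(f_t-f)|\le CT^{-c}(h|\int k|+h^2)$. Taylor expansion of $\int wf$ gives the two main terms, with error $O(h^3)$. ∎

## 6 Proofs

The central estimate is deterministic. Let $F_r$ be the law of $\varepsilon_1+rN$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density.

**Proposition 6.1:** *Let $0<r\le1\le\Lambda$. Let $\tilde m,\tilde\sigma\in C^J(\mathbb R^p)$ satisfy*

$$\Lambda^{-1}\le\tilde\sigma\le\Lambda,\qquad|\partial^\alpha\tilde m|+|\partial^\alpha\tilde\sigma|\le\Lambda r^{1-|\alpha|}\quad(1\le|\alpha|\le J).$$

*Let $\hat F,G$ be probability laws with $|\int w\,d(\hat F-G)|\le\Delta\max_{j\le J}r^j\|w^{(j)}\|_\infty$ for all $w\in C^J$. Put*

$$\eta=\int(1+|e|)^J\,|G-F_r|(de),\qquad\Gamma=C\Lambda^{2J},$$

*where $C$ is sufficiently large and depends only on $J$, $p$ and $E|\varepsilon_1|^J$. Run (2.1) for $n$ steps from a common start, once with $\hat F$ and once with $G$, and add $rN_t$ to each output. If $2p\Gamma^p\eta\le1$, the two output laws are at total variation distance at most $n\Gamma^{p+1}\Delta$.*

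**Proof:** Write a state as $x=(x_1,\dots,x_p)$, with $x_1$ the most recent value, and put $x'=(x_1,\dots,x_{p-1})$. Let $Z_t$ be the outputs of the $G$-chain. Let $\mathcal U_k$ be the set of functions

$$u(x)=E_x\Psi(Z_1,\dots,Z_k),\qquad\Psi\text{ Borel},\quad0\le\Psi\le1 .$$

The set $\mathcal U_0$ consists of the constants in $[0,1]$. Conditioning on the first step gives

$$u(x)=\int v\big(\tilde m(x)+\tilde\sigma(x)e,\,x'\big)\,G(de),\qquad v(y,x')=\int\varphi_r(z-y)\,u_z(y,x')\,dz,\tag{6.1}$$

where $u_z\in\mathcal U_{k-1}$ corresponds to $\Psi(z,\cdot)$.

For $0\le i\le p$, let $M_i$ be the supremum of $r^{|\alpha|}\|\partial^\alpha u\|_\infty$ over $k\le n$, $u\in\mathcal U_k$, and all $|\alpha|\le J$ involving only the last $i$ coordinates. Then $M_0=1$. Induction on $k$ in (6.1) shows that the derivatives exist and that $M_p<\infty$. We now bound $M_p$ independently of $n$.

For $|\beta|\le J$, Leibniz' rule gives

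$$r^{|\beta|}|\partial^\beta v|\le CM_p .\tag{6.2}$$

If $\beta$ involves only $x_{p-i+1},\dots,x_{p-1}$, the bound improves to $M_{i-1}$. This is because these variables are the last $i-1$ arguments of $u_z$.

Let $\alpha$ involve only the last $i\ge1$ coordinates, and split $G=(G-F_r)+F_r$ in (6.1). The chain rule and (6.2) give

$$r^{|\alpha|}\big|\partial_x^\alpha\,v(\tilde m(x)+\tilde\sigma(x)e,x')\big|\le C\Lambda^J(1+|e|)^JM_p .$$

So the part $G-F_r$ contributes at most $C\Lambda^J\eta M_p$.

The part $F_r$ equals $E\,U(\tilde m(x)+\tilde\sigma(x)\varepsilon_1,\tilde\sigma(x),x')$, where

$$U(a,s,x')=\int\varphi_{rs}(y-a)\,v(y,x')\,dy .$$

Derivatives of $U$ in $a$ and $s$ fall on the Gaussian density and not on $v$. For $s\ge\Lambda^{-1}$ and $j+j'\le J$,

$$r^{j+j'}\int|\partial_a^j\partial_s^{j'}\varphi_{rs}(y-a)|\,dy\le Cs^{-j}(r/s)^{j'}\le C\Lambda^J .$$

The only derivatives that reach $v$ are those in $x_{p-i+1},\dots,x_{p-1}$. By the chain rule, this part contributes at most $C\Lambda^{2J}E(1+|\varepsilon_1|)^JM_{i-1}$. We have shown that

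$$M_i\le\Gamma(M_{i-1}+\eta M_p),\qquad1\le i\le p .$$

Iteration gives $M_p\le\Gamma^p+p\Gamma^p\eta M_p$. Hence $M_p\le2\Gamma^p$.

Now replace the innovation laws one at a time. Compare two chains that use $\hat F$ before time $t$ and $G$ after time $t$, and that use $\hat F$ and $G$, respectively, at time $t$. Condition on the states and outputs up to time $t-1$. The difference between the two expectations of a Borel function with values in $[0,1]$ is

$$\int v(\tilde m(x)+\tilde\sigma(x)e,x')\,(\hat F-G)(de),$$

with $v$ as in (6.1). By (6.2) this is at most $C\Lambda^JM_p\Delta\le\Gamma^{p+1}\Delta$ in absolute value. Summing over $t\le n$ completes the proof. ∎

**Proof of Theorem 1:** Put $\delta_0=\min(\delta/2,1-\nu)$, $r_0=T^{-1+\delta_0}$ and $b=T^{-1+\delta_0/2}$. Choose $J$ with $J\delta_0/2\ge2A+2$. We apply Proposition 6.1 at resolution $r_0$, with $G$ the law of density $f^\sharp$.

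By (B1), its smoothness assumptions hold w.h.p. with $\Lambda=T^{a}$, for any fixed $a>0$. By (5.2) we may take $\Delta=3T^{-2A-2}$. Bounded variation gives $\|f*\varphi_{r_0}-f\|_1\le Cr_0$. The Cauchy–Schwarz inequality and Lemma 5.3 therefore give $\eta\prec(T^{-c'}+r_0)^{1/2}$.

Choose $a$ so small that, w.h.p., $2p\Gamma^p\eta\le1$ and $3\Gamma^{p+1}\le T$. The output laws at resolution $r_0$ are then within $T^{-A-1}$. Adding further independent Gaussian noise proves (i).

For (ii), couple the outputs at resolution $r_0$ maximally, and generate the two underlying paths from their conditional laws. When the outputs agree, $|X_t^*-Y_t|\le r_0(|N_t|+|N_t'|)$, where $(N_t)$ and $(N_t')$ are the two noise sequences. Since $r/r_0\ge T^{\delta/2}$, the Gaussian tail bound proves (ii). ∎

**Proof of Theorem 2:** The first assertion is Lemma 5.1. Let $\bar P$ be the deterministic kernel of

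$$x\mapsto\chi(x)\{m(x)+\sigma(x)\varepsilon_1\}+\{1-\chi(x)\}\varepsilon_1 .$$

It satisfies the assumptions of (H) uniformly in $T$. Call its invariant law $\bar\pi$, and let $P^\sharp$ be the kernel of the shadow.

By Lemmas 5.1 and 5.3, and the location-scale bound in the proof of Lemma 5.2, the laws $P^\sharp(x,\cdot)$ and $\bar P(x,\cdot)$ are polynomially close in total variation, uniformly in $x$. Their second moments are $\prec1$, also uniformly in $x$. The Cauchy–Schwarz inequality then gives, w.h.p.,

$$\|P^\sharp-\bar P\|_V\le T^{-c}.\tag{6.3}$$

Let $Q$ be any kernel with $\|Q-\bar P\|_V\le T^{-c}$. It inherits the drift inequality. For a fixed $k$, $\bar P^k$ contracts signed measures of total mass zero by the factor $1/4$ in the $V$-weighted variation norm. So $Q^k$ contracts them by $1/2$ for large $T$. Thus $Q$ satisfies the conclusion of (H) with uniform constants, and $\pi_Q$ is within $CT^{-c}$ of $\bar\pi$.

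Started from 0, the $P$-chain and the $\bar P$-chain agree until they leave $D_T$. Hence $d_{TV}(\bar\pi,\pi)\le C(\rho^k+k/\gamma_T)$ for every $k$, and this distance tends to zero. This proves (i). It also shows that the finite-dimensional laws of the stationary $Q$-chain converge in total variation to those of $X$, uniformly in $Q$.

For (ii), condition on $X^*_{k-\ell}$ and apply Theorem 1 to the last $\ell$ steps. After one step from any state, the shadow has $E^*V\prec1$. The remaining $\ell-1$ steps bring it within $T^{-A}$ of $\pi^\sharp$.

For (iii), part (i) and the drift inequality give $\beta(k)\le C\rho^k$ for $(Y_t+rN_t)$. Passing to $X^*$ changes the joint law and each of the two marginal laws by at most $T^{-A}$. ∎

**Proof of Theorem 3:** Bootstrap limits below hold in $P^*$-probability, in probability with respect to the data. By Theorems 1 and 2, the empirical law of the bootstrap path converges weakly to $\pi$. The functions $\tilde q(x\mid\cdot)$ and $\partial_x\tilde q(x\mid\cdot)$ are uniformly bounded, and they converge locally uniformly to $q(x\mid\cdot)$ and $\partial_xq(x\mid\cdot)$. So their averages along the path tend to $\pi(x)$ and $\pi'(x)$.

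Put $U_t=(X^*_{t-1}-x)/h$ and $\Sigma(k)=\sum_{t=1}^Tk(U_t)$. Lemma 5.4 gives the conditional mean of $k(U_t)$ given $X^*_{t-2}$. Applied to $k^2$, it shows that the martingale part of $\Sigma(k)$ has variance $O(Th)$. Since $T^{-1/2}\le h\le CT^{-1/5}$, we obtain

$$\frac{\Sigma(k)}{Th}\to\pi(x)\int k,\qquad\sqrt{\frac hT}\,\Sigma(k)\to B\pi'(x)\int uk(u)\,du\quad\text{if }\int k=0 .\tag{6.4}$$

Let $\tilde m_i(v)=E^*(X_1^{*i}\mid X_0^*=v)$ for $i=1,2$. The residuals are standardized, so $\tilde m_i=\hat\pi_i/\hat\pi_0$ near $x$. The error of the kernel estimate of $\tilde m_i(x)$, multiplied by $\sqrt{Th}$, is

$$\frac{Th}{\Sigma(K)}\cdot\frac1{\sqrt{Th}}\Big[\sum_tK(U_t)\{X_t^{*i}-\tilde m_i(X_{t-1}^*)\}+\sum_tK(U_t)\{\tilde m_i(X_{t-1}^*)-\tilde m_i(x)\}\Big].$$

By Taylor's formula, Lemma 5.1 and (6.4), the second sum divided by $\sqrt{Th}$ tends to

$$B\int u^2K(u)\,du\;\{\pi'm_i'+\pi m_i''/2\}(x).$$

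The first sums, for $i=1,2$, form a bivariate martingale. By (6.4) and convergence of the moments of $\hat F$, its normalized predictable covariance tends to

$$\pi(x)\int K^2\cdot\operatorname{Cov}\big((X_1,X_1^2)\mid X_0=x\big).$$

The normalized conditional fourth moments sum to $O_P((Th)^{-1})$. So the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1).

The same computation holds for the observed chain, with $f$ in place of $\hat F$, and it gives the same limit. By the delta method, each pair of laws in the theorem has a common normal limit. The limiting variances are $\sigma^2(x)\int K^2/\pi(x)$ and $\sigma^4(x)(E\varepsilon_1^4-1)\int K^2/\pi(x)$. Both are positive, so convergence holds in Kolmogorov distance. ∎

For Theorem 4 we need an expansion that is uniform over the possible shadows. Its proof uses the spectral method of Nagaev (1957). For a stationary chain $(Y_t)$ with kernel $Q$, put

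$$a_t=\psi(Y_t)-E\psi(Y_t),\qquad\omega_Q^2=\sum_jEa_0a_j,\qquad\kappa_Q=\sum_{i,j}Ea_0a_ia_j .$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Lemma 6.1:** *Under the assumptions of Theorem 4, fix $c>0$ and $0<\delta<1/2$. Let $Q=P$ or $\|Q-\bar P\|_V\le T^{-c}$. Then $\omega_Q\to\omega_P>0$ and $\kappa_Q\to\kappa_P$, uniformly in $Q$. For the stationary $Q$-chain, uniformly in $Q$ and $z$,*

$$P(R\le z)=\Phi(z)+\frac{\kappa_Q(2z^2+1)}{6\omega_Q^3\sqrt T}\varphi(z)+O(T^{-1+\delta}).$$

**Proof:** The two series converge geometrically, uniformly in $Q$, and the finite-dimensional laws converge by the proof of Theorem 2. This gives the two limits.

For the kernels $P$ and $\bar P$, condition on the states at even times. The states at odd times are then independent. Fix $L$, and call an odd time *regular* if both its neighbours lie in $[-L,L]$. At a regular time, the conditional density of the state is bounded below on a fixed interval on which $\psi'\neq0$. The conditional law of its $\psi$-value therefore has a fixed uniform component. This implies $\omega_P>0$. It also bounds the modulus of the conditional characteristic function by

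$$1-c\min(\theta^2,1).\tag{6.5}$$

We now drop the index $Q$ and put $\delta'=\delta/10$.

*Step 1: reduction to a sum.* Let $d_t$ be the centred version of $a_t^2+2a_t\sum_{j=1}^\ell a_{t-j}$, and put

$$S=T^{-1/2}\sum_{t=1}^Ta_t,\qquad S'=T^{-1/2}\sum_{t=1}^Td_t .$$

Apply (Y) to $S$, and to $S'$ along residue classes modulo $2\ell$. Outside an event of probability $O(1/T)$ we have $|S|+|S'|\le T^{\delta'}$. Also

$$\hat\omega^2=\omega^2+S'/\sqrt T+O(\ell^2(1+S^2)/T).$$

By monotonicity it suffices to treat $|z|\le T^{\delta'}$. Put $\tau=z/(2\omega\sqrt T)$, $w_t=a_t-\tau d_t$ and $W=S-\tau S'$. Outside the exceptional event, $\{R\le z\}$ lies between the two events

$$\{W\le z\omega\pm T^{-1+5\delta'}\}.\tag{6.6}$$

We have $|w_t-a_t|\le T^{-1/2+2\delta'}$. Geometric mixing gives $\sum_sEa_sd_0=\kappa+O(1/T)$. So the long-run variance and third cumulant of $(w_t)$ are

$$\omega_w^2=\omega^2-2\tau\kappa+O(T^{-1+3\delta'}),\qquad\kappa_w=\kappa+O(T^{-1/2+2\delta'}).\tag{6.7}$$

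*Step 2: low frequencies.* Let $\mathbf Q$ be the kernel of $(Y_{t-\ell},\dots,Y_t)$, acting on functions weighted by $V(Y_t)$. Its $k$th power differs from the stationary projection by at most $C\min(1,\rho^{k-\ell})\le Ce^{-k/\ell}$. Hence its resolvent at $\zeta$ is $O(\ell)$ whenever $|\zeta|\ge1-1/(2\ell)$ and $|\zeta-1|\ge1/(4\ell)$.

The operator $\mathbf Q_\theta u=\mathbf Q(e^{i\theta w}u)$ is analytic in $\theta$, and $\|\mathbf Q_\theta-\mathbf Q\|\le C|\theta|$ for $|\theta|\le1$. For complex $|\theta|\le c/\ell$, the Neumann series and contour integration therefore give, for every $n$,

$$E\exp\Big(i\theta\sum_{t\le n}w_t\Big)=\lambda(\theta)^nH(\theta)+O(|\theta|\ell^2e^{-n/(2\ell)}).$$

Here $\lambda$ and $H$ are analytic, $\lambda(0)=H(0)=1$, $|\lambda-1|\le1/(4\ell)$ and $|H|\le C$. The factor $|\theta|$ in the remainder comes from Schwarz' lemma.

Differentiate at zero and let $n\to\infty$. This shows that $H'(0)=0$ and identifies the first three derivatives of $\log\lambda$. By Cauchy's estimates,

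$$\log\lambda(\theta)=-\omega_w^2\theta^2/2+(i\theta)^3\kappa_w/6+O(\ell^3\theta^4),\qquad H(\theta)=1+O(\ell^2\theta^2).$$

For real $|s|\le\sqrt T\ell^{-3}$ it follows that

$$\Big|Ee^{isW}-e^{-\omega_w^2s^2/2}\Big(1+\frac{(is)^3\kappa_w}{6\sqrt T}\Big)\Big|\le\frac{C\ell^3}T(s^2+s^6)e^{-\omega^2s^2/4}+C|s|\ell^2e^{-T/(2\ell)}.\tag{6.8}$$

*Step 3: high frequencies.* Let $\theta$ be real with $\ell^{-3}\le|\theta|\le T^{1/2-\delta}$, and let $k=\ell^7$. We claim that $\|\mathbf Q_\theta^k\|\le1/2$ for large $T$.

All powers of the operators involved are uniformly bounded. Replacing $w$ by $a$, and $Q$ by $\bar P$ when $Q\neq P$, therefore changes this norm by at most $Ck(T^{-\delta+2\delta'}+T^{-c})=o(1)$. So we may work with $P$ or $\bar P$ and use (6.5).

Let $n_j$ be the number of regular odd times before time $2j$. For large $L$,

$$E_x[2^{-n_j}V(Y_{2j})]\le C\rho_1^jV(x),\qquad\rho_1<1 .\tag{6.9}$$

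To see this, apply the two-step kernel, with weight $1/2$ on regular transitions, to $1+\eta V$ for a small fixed $\eta>0$. For $|x|>L$ the drift inequality reduces this function by a fixed factor. For $|x|\le L$ the weight does so, because a regular transition has probability bounded below. Iteration gives (6.9).

Take $j=\lfloor(k-\ell)/2\rfloor$. Condition on the even states and on all states from time $2j$ on. By (6.5), with $\vartheta=c\ell^{-6}$, the norm in question is at most

$$C\sup_xE_x[2^{-\vartheta n_j}V(Y_{2j})]/V(x).$$

By Hölder's inequality and (6.9), this is at most $C\rho_1^{j\vartheta}\le Ce^{-c\ell}$. The claim follows. Hence $|Ee^{isW}|\le C2^{-T/k}$ for $\sqrt T\ell^{-3}\le|s|\le T^{1-\delta}$.

*Step 4: conclusion.* Apply Esseen's smoothing inequality (Feller, 1971, XVI.3) with cutoff $T^{1-\delta}$. By (6.8) and Step 3, uniformly in $y$,

$$P(W\le\omega_wy)=\Phi(y)+\frac{\kappa_w(1-y^2)}{6\omega_w^3\sqrt T}\varphi(y)+O(T^{-1+\delta}).$$

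By (6.6) and (6.7), we must evaluate this at

$$y=z+\frac{z^2\kappa}{2\omega^3\sqrt T}+O(T^{-1+5\delta'}).$$

Taylor expansion gives the stated formula. ∎

**Proof of Theorem 4:** Fix $0<\delta<1/2$ and put $\delta'=\delta/10$. Apply Theorem 1 with $r=T^{-1+\delta'}$ and $A=3$. Because of the burn-in, the shadow on the times $1,\dots,T$ is within $C\rho^T$ of its stationary version.

For any fixed path $(x_t)$, adding $rN_t$ changes $\sqrt T\bar\psi$ by

$$rT^{-1/2}\sum_t\psi'(x_t)N_t+O\Big(r^2T^{-1/2}\sum_tN_t^2\Big),$$

and it changes $\hat\omega^2$ by $O(\ell r\max_t|N_t|)$. Both changes are $O(T^{-1+2\delta'})$ outside an event of probability $O(1/T)$. Theorem 1(i) also gives $E^*\bar\psi^*=\int\psi\,d\pi^\sharp+O(r^2+T^{-3})$.

Use Theorem 1(i) once more, together with the bounds of Step 1 above. We can couple $R^*$ with the statistic $R$ of the stationary shadow so that they differ by $O(T^{-1+3\delta'})$, outside an event of probability $O(1/T)$.

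By (6.3), Lemma 6.1 applies both to the shadow and to the observed chain. Its expansion has a bounded derivative in $z$. Thus, w.h.p.,

$$d_K(\mathcal L^*(R^*),\mathcal L(R))\le\frac C{\sqrt T}\Big|\frac{\kappa_{P^\sharp}}{\omega_{P^\sharp}^3}-\frac{\kappa_P}{\omega_P^3}\Big|+CT^{-1+\delta}.$$

The uniform limits in Lemma 6.1 prove the first assertion.

It follows that w.h.p. $q^*$ lies between the quantiles of $\mathcal L(R)$ at the levels $1-\alpha\pm2d_TT^{-1/2}$. By Lemma 6.1, the atoms of $\mathcal L(R)$ have mass $O(T^{-1+\delta})$. This proves the second assertion. ∎
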